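# LIMITING AND RIGHT-SIDED SUBDIFFERENTIALS OF MINIMAL TIME FUNCTIONS: ALL PAIRS FOR UNIFORMLY SMOOTH AND UNIFORMLY CONVEX DYNAMICS IN SEPARABLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a point outside the target, a minimal time function has two natural sets of limiting subgradients: the limiting subdifferential $A$ and its right-sided part $B$, which generates the normal cone to the enlargement of the target. We determine all pairs $(A,B)$ produced by closed targets when the velocity set is uniformly smooth and uniformly convex and the Banach space is separable, of dimension at least two. Apart from compactness and normalization, the only restrictions are the following. If $B$ is empty, the closed convex hull of $A$ contains the origin. Otherwise $B$ lies on a certain *rim* of $A$, and $A$ lies in a *spherical hull* of $B$. For such velocity sets in finite dimensions, it follows that the limiting normal cones to enlargements are exactly the closed cones that miss the interior of their convex hull. Counterexamples show that neither assumption on the velocity set can be omitted from the description of pairs.

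**Key words:** Variational analysis, Minimal time functions, Distance functions, Right-sided subdifferential, Enlargements of sets, Prescribed subdifferentials

**Mathematics Subject Classification (2020):** 49J52, 49J53, 46B20

## 1 Introduction

The subject of this paper is the *minimal time function*

$$\tau_F(x;\Omega):=\inf_{w\in\Omega}p_F(w-x),\qquad p_F(u):=\inf\{t>0\mid u\in tF\}. \tag{1.1}$$

It measures the time needed to reach the *target* $\Omega$ with velocities in $F$, and it is the distance function when $F$ is the unit ball. Our *standing assumptions* are that $X$ is a real separable Banach space with $\dim X\ge2$, that $F\subset X$ is closed, bounded and convex with $0\in\operatorname{int}F$, and that targets are nonempty and closed.

Subgradients of (1.1) have been studied in [5, 9, 15, 16, 17], among other works. At a point $\bar x\notin\Omega$ with $r:=\tau_F(\bar x;\Omega)$, Mordukhovich and Nam [15] use two limiting constructions. The *limiting subdifferential* $\partial\tau_F(\bar x;\Omega)$ collects limits of $\varepsilon$-subgradients from all nearby points. The *right-sided subdifferential* $\partial_\ge\tau_F(\bar x;\Omega)$, introduced in [14], admits only points where the function is at least $r$. It is the second set that describes normals to the *enlargement* $\Omega_r:=\{x\mid\tau_F(x;\Omega)\le r\}$. Namely, by [15, Theorem 4.4],

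$$N(\bar x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge\tau_F(\bar x;\Omega). \tag{1.2}$$

The right-sided subdifferential is contained in the limiting one and can be smaller. We ask how much each of them knows about the other. Call a pair $(A,B)$ of subsets of $X^*$ *attainable* if

$$A=\partial\tau_F(\bar x;\Omega)\quad\text{and}\quad B=\partial_\ge\tau_F(\bar x;\Omega)$$

for some target $\Omega$ and some $\bar x\notin\Omega$. *Which pairs are attainable?*

The answer involves the dual sphere $S:=\{x^*\in X^*\mid\sup_{v\in F}\langle -x^*,v\rangle=1\}$ and two operations, the *rim* and the *spherical hull*:

$$\operatorname{rim}A:=\bigcap_{\lambda>0}\operatorname{cl}^*\big(S\setminus\lambda\,\overline{\operatorname{co}}(A\cup\{0\})\big),\qquad
\operatorname{sph}B:=\bigcap_{V}\operatorname{cl}^*\big(S\cap\operatorname{pos}(S\cap V)\big). \tag{1.3}$$

Here $V$ runs over the weak* open sets containing $B$, and $\operatorname{pos}$ denotes the set of finite nonnegative combinations. Our main result, Theorem 4.2, states that for uniformly smooth and uniformly convex $F$ the attainable pairs are exactly the pairs of weak* compact sets $B\subset A\subset\operatorname{cl}^*S$ satisfying either

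$$B=\emptyset\quad\text{and}\quad 0\in\overline{\operatorname{co}}\,A, \tag{1.4}$$

or

$$\emptyset\ne B\subset\operatorname{rim}A\quad\text{and}\quad A\subset\operatorname{sph}B. \tag{1.5}$$

This covers distance functions in separable Hilbert spaces and separable $L^p$ spaces with $1<p<\infty$, and $F$ need not be symmetric. Uniform convexity is used only to construct targets in the case where $B\ne\emptyset$ and $0\in\overline{\operatorname{co}}\,A$.

We have not found this question in the literature. Three lines of work are close to it.

The first concerns the outer subdifferential of Ioffe and Outrata [10] and its use for error bounds. In finite dimensions, outer limits of Fréchet subdifferentials are estimated through faces of subdifferentials in [3, 7, 12], with exact formulas for piecewise affine min-max functions in [7]. For uniformly smooth $F$ this outer limit equals $B$; see Lemma 3.2. Under the assumptions of our main result, therefore, no relation between it and $A$ holds for all targets unless it follows from the conditions above.

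The second is the geometry of Euclidean enlargements. Fu [8] studied them through semiconcavity. Lamb, Rasmussen and Timperi [11] classified their boundary singularities in the plane, and their results on "extremal contributors" contain the planar Euclidean form of the inclusion $B\subset\operatorname{rim}A$. In finite dimensions with smooth $F$ and $0\notin\operatorname{co}A$, the inclusion $A\subset\operatorname{sph}B$ can be deduced from (1.2) and Clarke's formula for normals to level sets of regular functions [4]. We claim no novelty for these special cases of necessity. Our contribution is to identify the conditions in every dimension, critical points included, and to prove that they are sufficient.

The third is the construction of Lipschitz functions with prescribed subdifferentials, as in [2, 6]. Those constructions do not produce minimal time functions, and they do not control on which side of a level set a subgradient appears.

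Section 2 contains definitions and preliminaries. Section 3 proves that the conditions are necessary, and Section 4 constructs the targets. Section 5 makes the conditions more explicit in finite-dimensional and Hilbert spaces. Section 6 examines the assumptions on $F$.

The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$. In $X^*$, the symbols $\operatorname{cl}^*$ and $\overline{\operatorname{co}}$ denote the weak* closure and the weak* closed convex hull. Thus $\operatorname{cl}^*S=S$ in finite dimensions, while in infinite dimensions $\operatorname{cl}^*S=-F^\circ$, where $F^\circ$ is the polar of $F$. Cones contain the origin and need not be convex. We write $t^+:=\max\{t,0\}$.

## 2 Basic Definitions and Preliminaries

We use the constructions of [13, 15]. For $\varepsilon\ge0$, the $\varepsilon$-*normals* to $\Omega$ at $\bar x\in\Omega$ and the $\varepsilon$-*subgradients* of a Lipschitz function $\varphi$ at $\bar x$ form the sets

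$$\widehat N_\varepsilon(\bar x;\Omega):=\Big\{x^*\ \Big|\ \limsup_{\Omega\ni x\to\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\},$$

$$\widehat\partial_\varepsilon\varphi(\bar x):=\Big\{x^*\ \Big|\ \liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge-\varepsilon\Big\}.$$

The *Fréchet subdifferential* is $\widehat\partial\varphi:=\widehat\partial_0\varphi$. The set $\partial\varphi(\bar x)$ consists of the weak* limits of sequences $x_k^*\in\widehat\partial_{\varepsilon_k}\varphi(x_k)$ with $x_k\to\bar x$ and $\varepsilon_k\to0$. Requiring also that $\varphi(x_k)\ge\varphi(\bar x)$ gives $\partial_\ge\varphi(\bar x)$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak* limits of $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\Omega\ni x_k\to\bar x$ and $\varepsilon_k\to0$.

To avoid minus signs, put

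$$q(y):=p_F(-y),\qquad q^*(x^*):=\sup\{\langle x^*,y\rangle\mid q(y)\le1\}.$$

Then $S=\{q^*=1\}$ and $\tau_F(x;\Omega)=\inf_{w\in\Omega}q(x-w)$. Fix $L\ge1$ with $L^{-1}\|\cdot\|\le q\le L\|\cdot\|$. The same bounds hold for $q^*$, and $\tau_F(\cdot;\Omega)$ is $L$-Lipschitz. For half-spaces, the definition of $q^*$ gives

$$\tau_F\big(x;\{w\mid\langle a,w\rangle\le-c\}\big)=(\langle a,x\rangle+c)^+,\qquad a\in S,\ c\in\mathbb R. \tag{2.1}$$

The four statements below are Proposition 3.2, Lemma 4.1, Theorem 3.5 and part of Theorem 4.2 of [15]. In them $\|F\|:=\sup_{v\in F}\|v\|$, and $\|F^\circ\|$ is defined likewise.

**Proposition 2.1 ($\varepsilon$-subgradients at out-of-set points).** *Let $\tau:=\tau_F(\cdot;\Omega)$, $x\notin\Omega$, $r>0$ and $\varepsilon\ge0$.*

(i) *Every $x^*\in\widehat\partial_\varepsilon\tau(x)$ satisfies $|q^*(x^*)-1|\le\varepsilon\|F\|$.*

(ii) *Outside $\Omega_r$ we have $\tau=r+\tau_F(\cdot;\Omega_r)$.*

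(iii) *If $x^*\in\widehat\partial_\varepsilon\tau(x)$ and $\eta>0$, then $x^*\in\widehat N_{\varepsilon+\eta}(w;\Omega)$ for some $w\in\Omega$ with $\|x-w\|\le\|F\|\tau(x)+\eta$.*

(iv) *If $\tau(x)=r$, $x^*\in\widehat N_\varepsilon(x;\Omega_r)$ and $|q^*(x^*)-1|\le\varepsilon\|F\|$, then $x^*\in\widehat\partial_{\alpha\varepsilon}\tau(x)$, where $\alpha:=2\|F\|\,\|F^\circ\|+1$.*

We also need the following case of [13, Corollary 3.50].

**Proposition 2.2 (mean value inequality).** *Let $X$ be reflexive, let $\varphi$ be Lipschitz, and let $x\ne x'$. There are points $z_k$ converging to a point of $[x,x']$ and subgradients $z_k^*\in\widehat\partial\varphi(z_k)$ with*
$$\liminf_{k\to\infty}\langle z_k^*,x'-x\rangle\ge\varphi(x')-\varphi(x).$$

In particular, such a function has Fréchet subgradients on a dense set. Applying the proposition to the segment from $x+tv$ to $x$ and extracting weak* convergent subsequences, we also get

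$$\liminf_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t\ \ge\ \inf_{a\in\partial\varphi(x)}\langle a,v\rangle. \tag{2.2}$$

Fix a dense sequence $(\xi_i)$ in $\mathbb B$ and put $|x^*|_w:=\sum_{i\ge1}2^{-i}|\langle x^*,\xi_i\rangle|$. This norm is at most $\|x^*\|$ and metrizes the weak* topology on bounded sets. For a weak* compact set $M\subset\operatorname{cl}^*S$ let

$$S_\eta(M):=\{a\in S\mid |a-b|_w\le\eta\text{ for some }b\in M\},$$

and write $S_\eta(b)$ when $M=\{b\}$. By compactness, every weak* open set containing $M$ contains $S_\eta(M)$ for small $\eta>0$. Consequently

$$\operatorname{sph}B=\bigcap_{\eta>0}\operatorname{cl}^*\big(S\cap\operatorname{pos}S_\eta(B)\big). \tag{2.3}$$

**Lemma 2.3 (balls in cones over weak\* neighborhoods).** *Let $\eta>0$ and $\kappa:=\min\{\eta,1\}/(4L^2)$. If $x_k^*\xrightarrow{w^*}b$ and $q^*(x_k^*)\to1$, then $x_k^*+\kappa\mathbb B^*\subset(0,2]\,S_\eta(b)$ for all large $k$.*

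**Proof.** For large $k$, every $x^*\in x_k^*+\kappa\mathbb B^*$ satisfies $|q^*(x^*)-1|\le2L\kappa\le1/2$. The point $a:=x^*/q^*(x^*)\in S$ then satisfies $\|a-x^*\|\le2L^2\kappa$. Hence $|a-b|_w\le2L^2\kappa+\kappa+|x_k^*-b|_w\le\eta$ for large $k$. △

We call $F$ *uniformly smooth* if $q$ is Fréchet differentiable away from the origin and $J:=\nabla q$ is uniformly continuous on $\{q=1\}$. We call $F$ *uniformly convex* if $q(y_k)\le1$, $q(y_k')\le1$ and $q(y_k+y_k')\to2$ imply $\|y_k-y_k'\|\to0$. In finite dimensions these properties are ordinary smoothness and strict convexity. The next lemma is standard for norms, and its second part is Šmulian's criterion.

**Lemma 2.4 (uniformly smooth gauges).** *Let $F$ be uniformly smooth. Then $X$ is reflexive, and for each $a\in S$ we can fix $y_a\in X$ with $q(y_a)=\langle a,y_a\rangle=1$ and $Jy_a=a$. Moreover:*

(i) *The map $J$ is uniformly continuous on $\{q\ge1/4\}$. There is a function $\omega\ge0$ with $\omega(t)\to0$ as $t\downarrow0$ such that*
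$$q(y+h)\le q(y)+\langle Jy,h\rangle+\omega(\|h\|)\|h\|\quad\text{whenever }q(y)\ge1/2,\ h\in X. \tag{2.4}$$

(ii) *If $q^*(x_k^*)\to1$ and $\langle x_k^*,y_k\rangle/q(y_k)\to1$, then $\|x_k^*-Jy_k\|\to0$.*

(iii) *If $F$ is also uniformly convex, then for each $t>0$ there is $\gamma(t)>0$ such that*
$$a\in S,\quad\|h\|\ge t,\quad\langle a,h\rangle\ge-\gamma(t)\quad\Longrightarrow\quad q(y_a+h)\ge1+\gamma(t). \tag{2.5}$$

**Proof.** The map $J$ is constant on open rays, and $y\mapsto y/q(y)$ is Lipschitz on $\{q\ge c\}$ for each $c>0$. This gives uniform continuity, and (2.4) follows by integration. The equivalent norm $q(y)+q(-y)$ is uniformly smooth, so $X$ is reflexive. Thus each $a\in S$ attains its maximum on $\{q\le1\}$, which gives $y_a$.

In (ii) we may assume that $q(y_k)=1$. For fixed $t>0$ we have, uniformly over $\|h\|=t$,
$$\langle x_k^*,h\rangle\le q^*(x_k^*)\,q(y_k+h)-\langle x_k^*,y_k\rangle\le\langle Jy_k,h\rangle+\omega(t)t+o(1).$$
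Hence $\limsup_k\|x_k^*-Jy_k\|\le\omega(t)$ for every $t>0$.

If (iii) fails, there are $a_k\in S$ and $h_k$ with $\|h_k\|\ge t$, $\langle a_k,h_k\rangle\ge-1/k$ and $q(y_{a_k}+h_k)<1+1/k$. Put $y_k':=(y_{a_k}+h_k)/(1+1/k)$. Then $q(y_k')\le1$ and $\langle a_k,y_{a_k}+y_k'\rangle\to2$. Uniform convexity gives $h_k\to0$, a contradiction. △

## 3 Relations between Limiting and Right-Sided Subgradients

Translating and dilating $\Omega$ and $\bar x$ together changes neither subdifferential. We may therefore take $\bar x=0$ and $r=1$. Throughout this section $F$ is *uniformly smooth* and

$$\tau:=\tau_F(\cdot;\Omega),\qquad\tau(0)=1,\qquad A:=\partial\tau(0),\qquad B:=\partial_\ge\tau(0).$$

Descriptions of subgradients through minimizing sequences are familiar for distance functions; compare [1, 18]. We prove the version that we need.

**Lemma 3.1 (subgradients via minimizing sequences).** *Let $W$ be a dense subset of $\Omega$.*

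(i) *Let $x_k\to0$, $\varepsilon_k\to0$, $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$ and $\sigma_k>0$. Then there are $w_k\in W$ with $q(x_k-w_k)\le\tau(x_k)+\sigma_k$ and $\|x_k^*-J(x_k-w_k)\|\to0$.*

(ii) *The set $A$ consists of the weak\* limits of the sequences $J(-w_k)$ with $w_k\in W$ and $q(-w_k)\to1$. In particular, $A\ne\emptyset$ and*
$$\tau(x)\le1+\langle a,x\rangle+\omega(\|x\|)\|x\|\quad\text{for all }a\in A,\ x\in X. \tag{3.1}$$

**Proof.** (i) For large $k$ choose $t_k\in(0,\tau(x_k))$ such that
$$\langle x_k^*,h\rangle\le\tau(x_k+h)-\tau(x_k)+(\varepsilon_k+1/k)\|h\|\quad\text{whenever }\|h\|\le Lt_k.$$
Take $w_k\in W$ with $q(x_k-w_k)\le\tau(x_k)+\min\{\sigma_k,t_k/k\}$, and put $y_k:=(x_k-w_k)/q(x_k-w_k)$. Since $\tau(x_k-t_ky_k)\le q(x_k-w_k)-t_k$, the choice $h=-t_ky_k$ gives
$$\langle x_k^*,y_k\rangle\ge1-1/k-L(\varepsilon_k+1/k).$$
Now apply Proposition 2.1(i) and Lemma 2.4(ii).

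(ii) By (i) with $\sigma_k=1/k$ and the uniform continuity of $J$, every element of $A$ is a limit of the stated kind.

Conversely, let $w_k\in W$ and $q(-w_k)\le1+s_k^4$, where $s_k\in(0,1)$ and $s_k\to0$. The function $\varphi(x):=\tau(x)+q(-x)$ is bounded below by $\tau(0)=1$, and $\varphi(s_kw_k)\le q(-w_k)\le1+s_k^4$. Ekeland's variational principle gives a point $x_k$ with $\|x_k-s_kw_k\|\le s_k^2$ that minimizes $\varphi+s_k^2\|\cdot-x_k\|$. For large $k$ we have $x_k\neq0$, and hence
$$J(-x_k/s_k)=J(-x_k)\in\widehat\partial_{s_k^2}\tau(x_k).$$
Since $x_k\to0$ and $\|x_k/s_k-w_k\|\le s_k$, any weak* limit of $J(-w_k)$ belongs to $A$.

Finally, (3.1) follows by applying (2.4) to $\tau(x)\le q(x-w_k)$ and passing to the limit. △

The next lemma shows that $B$ can be computed either on the level set or strictly above it.

**Lemma 3.2 (descriptions of right-sided subgradients).** *For $b\in X^*$ the following are equivalent:*

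(a) *$b\in B$.*

(b) *$b$ is a weak\* limit of $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(x_k)$ with $x_k\to0$, $\varepsilon_k\to0$ and $\tau(x_k)=1$.*

(c) *$b$ is a weak\* limit of $z_k^*\in\widehat\partial\tau(z_k)$ with $z_k\to0$ and $\tau(z_k)>1$.*

*In particular, $B=\emptyset$ if and only if $0$ is a local maximizer of $\tau$.*

**Proof.** Assume (a), and take $x_k,\varepsilon_k,x_k^*$ from the definition of $B$. If $\tau(x_k)>1$, parts (ii) and (iii) of Proposition 2.1 give $x_k'\in\Omega_1$ with
$$x_k^*\in\widehat N_{\varepsilon_k+1/k}(x_k';\Omega_1),\qquad\|x_k-x_k'\|\le\|F\|(\tau(x_k)-1)+1/k.$$
Since $q^*(x_k^*)\to1$, we have $\|x_k^*\|>\varepsilon_k+1/k$ for large $k$. Thus $x_k'\notin\operatorname{int}\Omega_1$, and so $\tau(x_k')=1$. Replacing $x_k$ by $x_k'$ and using Proposition 2.1(iv), we get (b).

Assume (b), and choose $y_k$ with $q(y_k)=1$ and $\langle x_k^*,y_k\rangle=q^*(x_k^*)$. There are positive numbers $t_k\to0$ and $\theta_k\to1$ such that, for large $k$,
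$$1+\theta_kt\le\tau(x_k+ty_k)\le1+t,\qquad0\le t\le2t_k.$$
So $\tau>1$ on the segment from $x_k+t_ky_k$ to $x_k+2t_ky_k$, and its increment along this segment is at least $(2\theta_k-1)t_k$. Proposition 2.2 gives $z_k\to0$ with $\tau(z_k)>1$ and $z_k^*\in\widehat\partial\tau(z_k)\subset S$ such that $\langle z_k^*,y_k\rangle\to1$. Lemma 2.4(ii) yields $\|z_k^*-x_k^*\|\to0$, which proves (c).

Clearly (c) implies (a). The last assertion follows from (c), because Fréchet subgradients exist on a dense set and are uniformly bounded. △

**Theorem 3.3 (necessary conditions for attainability).** *Let $F$ be uniformly smooth. Then every attainable pair consists of weak\* compact sets $B\subset A\subset\operatorname{cl}^*S$ and satisfies (1.4) or (1.5).*

**Proof.** Proposition 2.1(i) gives $A\subset\operatorname{cl}^*S$. A diagonal argument in the norm $|\cdot|_w$ shows that $A$ and $B$ are weak* closed.

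If $0\notin\overline{\operatorname{co}}\,A$, there is $v\in X$ with $\min_{a\in A}\langle a,v\rangle>0$. By (2.2), the origin is not a local maximizer of $\tau$, and so $B\ne\emptyset$. It remains to prove the two inclusions in (1.5) when $B\ne\emptyset$.

*The inclusion $B\subset\operatorname{rim}A$.* Put $D:=\overline{\operatorname{co}}(A\cup\{0\})$ and suppose that $b\in B\setminus\operatorname{rim}A$. Then $S_\eta(b)\subset\lambda D$ for some $\eta,\lambda>0$. Take $x_k,\varepsilon_k,x_k^*$ from Lemma 3.2(b). By Lemma 2.3, we have $x_k^*+\kappa\mathbb B^*\subset2\lambda D$ for large $k$.

If $\tau(x)\ge1$, then (3.1) gives $\langle d,x\rangle\ge-\omega(\|x\|)\|x\|$ for all $d\in D$. Hence $\langle x_k^*,x\rangle\ge(\kappa-2\lambda\omega(\|x\|))\|x\|$. Thus there is $\delta>0$ such that, for large $k$,

$$\langle x_k^*,x\rangle\ge\frac\kappa2\|x\|\quad\text{whenever }\|x\|\le\delta\text{ and }\tau(x)\ge1. \tag{3.2}$$

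Suppose first that $x_k\ne0$ along a subsequence. Apply Lemma 3.1(i) with $\sigma_k=\|x_k\|^2$. By (2.4),
$$1\le q(-w_k)\le1+\|x_k\|^2-\langle J(x_k-w_k),x_k\rangle+\omega(\|x_k\|)\|x_k\|.$$
Therefore $\limsup_k\langle x_k^*,x_k\rangle/\|x_k\|\le0$, which contradicts (3.2).

Otherwise $x_k=0$ for all large $k$. Fix a large $k$ with $\varepsilon_k<\kappa/4<\|x_k^*\|$. Since $\dim X\ge2$, there is a unit vector $u$ with $\langle x_k^*,u\rangle=\kappa/4$. From $x_k^*\in\widehat\partial_{\varepsilon_k}\tau(0)$ we get $\tau(tu)>1$ for small $t>0$. This again contradicts (3.2).

*The inclusion $A\subset\operatorname{sph}B$.* Fix $\eta>0$ and put $P:=\operatorname{pos}S_\eta(B)$. By the definition of $B$ and weak* sequential compactness, there is $\delta>0$ such that $\widehat\partial\tau(x)\subset S_\eta(B)$ for all $x$ in the open set
$$U:=\{x\mid\|x\|<2\delta,\ \tau(x)>1\}.$$
We claim that every unit vector $u$ with $\langle p,u\rangle\ge0$ for all $p\in P$ satisfies

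$$\tau(tu)\ge1,\qquad0\le t\le\delta. \tag{3.3}$$

Indeed, if $[x,x+tu]\subset U$, then Proposition 2.2, applied from $x+tu$ to $x$, gives $\tau(x+tu)\ge\tau(x)$. So for $x\in U$ with $\|x\|<\delta$ there is no first $t\in(0,\delta]$ at which $\tau(x+tu)=1$. Hence $\tau(x+tu)>1$ for all $t\in[0,\delta]$. Since $B\ne\emptyset$, Lemma 3.2 allows us to let $x\to0$ within $U$, and (3.3) follows.

Now let $a\in A$. By Lemma 3.1(ii), it is the weak* limit of $a_k:=J(-w_k)$ with $w_k\in\Omega$ and $q(-w_k)\to1$. Let $\rho_k$ be the norm distance from $a_k$ to $P$. If $\rho_k>0$, separation and reflexivity give a unit vector $u_k\in X$ that is nonnegative on $P$ and satisfies $\langle a_k,u_k\rangle\le-\rho_k$. By (3.3) and (2.4),
$$1\le q(tu_k-w_k)\le q(-w_k)-t\rho_k+\omega(t)t,\qquad0<t\le\delta.$$
Thus $\limsup_k\rho_k\le\omega(t)$ for all such $t$, and so $\rho_k\to0$. Choose $p_k\in P$ with $\|p_k-a_k\|\to0$. The points $p_k/q^*(p_k)\in S\cap P$ converge weak* to $a$. Since $\eta$ was arbitrary, (2.3) gives $a\in\operatorname{sph}B$. △

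## 4 Targets with Prescribed Limiting and Right-Sided Subgradients

Lemma 3.1 makes it easy to prescribe $A$ alone. The difficulty is to make every element of $B$, and no element of $A\setminus B$, appear from the region $\{\tau\ge1\}$.

Each target point $w$ contributes the ball $\{x\mid q(x-w)\le1\}$ to the enlargement. We shall cover the balls responsible for $A$ by other balls, whose normals near the origin are close to $B$. All this covering must stay away from a sequence of points at which the elements of $B$ are displayed. The next lemma obtains such points from the rim condition.

**Lemma 4.1 (protected points).** *Let $F$ be uniformly smooth, and let $A\subset\operatorname{cl}^*S$ be nonempty and weak\* compact. Assume that $F$ is uniformly convex or that $0\notin\overline{\operatorname{co}}\,A$. Given $b\in\operatorname{rim}A$ and $t\in(0,1]$, there are $b'\in S_t(b)$, $z\in X$, $\mu>0$ and a weak\* open set $O\supset A$ such that*
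$$\|z\|=t,\qquad\langle b',z\rangle<0,$$
*and $q(z-w)\ge1+\mu$ for every $w$ of either of the following types:*

(I) *$w=-sy_a$, where $a\in S\cap O$ and $1\le s\le2$.*

(II) *$w=x-y_e$, where $e\in S\cap O$, $\langle e,x\rangle\le0$, and either $\|x\|\le t/2$ or $q(x-w')\le1$ for some $w'$ of type* (I).

**Proof.** Put $D:=\overline{\operatorname{co}}(A\cup\{0\})$. For every $\eta>0$ there is $c\in S_{t/2}(b)$ outside $(L/\eta)D$. Separation gives a unit vector $u$ with
$$-L\le\langle c,u\rangle<\frac L\eta\min_{d\in D}\langle d,u\rangle\le0.$$
Consequently

$$\langle c,u\rangle<0\quad\text{and}\quad\min_{a\in A}\langle a,u\rangle>-\eta. \tag{4.1}$$

Suppose first that $F$ is uniformly convex. With $\gamma$ from (2.5), put
$$\rho:=\min\{t/2,\ \gamma(t/2)/L\},\qquad\mu:=\min\{\gamma(t/2),\ \gamma(\rho)\}.$$
Use (4.1) with $\eta=\mu$, and set $b':=c$, $z:=tu$ and $O:=\{x^*\mid\langle x^*,z\rangle>-\mu\}$. For $w$ of type (I), implication (2.5) gives
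$$q(z-w)=s\,q(y_a+z/s)\ge1+\gamma(t/2).$$
For $w$ of type (II) we have $\|z-x\|\ge\rho$. This is clear if $\|x\|\le t/2$, and in the other case it follows from
$$L\|z-x\|\ge q(z-w')-q(x-w')\ge\gamma(t/2).$$
Since also $\langle e,z-x\rangle>-\mu\ge-\gamma(\rho)$, implication (2.5) gives $q(z-w)=q(y_e+z-x)\ge1+\gamma(\rho)$.

Suppose next that $0\notin\overline{\operatorname{co}}\,A$, and fix $v\in X$ with $\langle a,v\rangle\ge1$ on $A$. By (4.1), the vector $u':=u+\eta v$ satisfies
$$\min_{a\in A}\langle a,u'\rangle>0,\qquad\langle c,u'\rangle<L\eta\|v\|.$$
For small $\eta$ there is a unit functional $u^*$ with $\langle u^*,u'\rangle=\|u'\|\ge1/2$. Then $c':=c-2L\eta\|v\|u^*$ is negative at $u'$. If $\eta$ is small enough, $b':=c'/q^*(c')$ lies in $S_t(b)$. Set
$$z:=tu'/\|u'\|,\qquad\mu:=\tfrac12\min_{a\in A}\langle a,z\rangle,\qquad O:=\{x^*\mid\langle x^*,z\rangle>\mu\}.$$
The required estimate follows from $q(z-w)\ge\langle a,z-w\rangle$ for type (I), and from $q(z-w)\ge\langle e,z-w\rangle$ for type (II). △

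We can now prove the main result.

**Theorem 4.2 (characterization of attainable pairs).** *Let $X$ be separable with $\dim X\ge2$, and let $F$ be uniformly smooth and uniformly convex. A pair $(A,B)$ is attainable if and only if $B\subset A\subset\operatorname{cl}^*S$, both sets are weak\* compact, and (1.4) or (1.5) holds. For pairs with $B=\emptyset$ or $0\notin\overline{\operatorname{co}}\,A$, the equivalence holds without uniform convexity.*

**Proof.** Necessity is Theorem 3.3. For sufficiency, fix a sequence $(\hat a_k)$ in $A$ whose set of weak* cluster points is $A$.

Assume first (1.4). Choose $a_k\in S_{1/k}(\hat a_k)$ and let $\Omega$ be the closure of
$$W:=\bigcup_{k\ge1}\{w\mid\langle a_k,w\rangle\le-1-1/k\}.$$
By (2.1), $\tau(x)=\inf_k(\langle a_k,x\rangle+1+1/k)^+$. Thus $\tau(0)=1$ and
$$\tau(x)\le\Big(1+\min_{a\in A}\langle a,x\rangle\Big)^+\le1\quad\text{for all }x\in X.$$
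Lemma 3.2 gives $\partial_\ge\tau(0)=\emptyset$. The points $-(1+1/k)y_{a_k}\in W$ show, by Lemma 3.1(ii), that $A\subset\partial\tau(0)$. Conversely, if $w^n$ lies in the half-space with index $k_n$ and $q(-w^n)\to1$, then $k_n\to\infty$, and $\|J(-w^n)-a_{k_n}\|\to0$ by Lemma 2.4(ii). Hence $\partial\tau(0)=A$.

Now assume (1.5), and fix a sequence $(\hat b_k)$ in $B$ whose set of weak* cluster points is $B$.

*Step 1: construction of the target.* At stage $k$ we add to the target a point $w_k$, a set $H_k$ and a point $v_k$, in this order. We also define a number $t_k>0$ and a weak* open set $O_k\supset A$. Put $t_0:=1$.

Given the earlier stages, choose $\eta_k\in(0,1/k]$ such that

$$S_{\eta_k}(A)\subset O_j\quad\text{for all }1\le j<k. \tag{4.2}$$

Since $\hat a_k\in\operatorname{sph}B$, there is $a_k\in S_{\eta_k}(\hat a_k)$ that is a finite sum
$$a_k=\sum_i\lambda_ie_i,\qquad\lambda_i>0,\quad e_i\in S_{\eta_k}(B).$$
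Put $\Lambda_k:=\sum_i\lambda_i$ and
$$w_k:=-(1+1/k)y_{a_k},\qquad G_k:=\{x\mid q(x-w_k)\le1\}.$$
Every $x\in G_k$ satisfies $\langle a_k,x-w_k\rangle\le1$, that is, $\langle a_k,x\rangle\le-1/k$. We can therefore select one of the $e_i$, denoted by $e(k,x)$, with $\langle e(k,x),x\rangle\le-1/(k\Lambda_k)$. Define
$$H_k:=\{x-y_{e(k,x)}\mid x\in G_k\}.$$
For $w=x-y_{e(k,x)}\in H_k$ we have

$$q(-w)\ge\langle e(k,x),-w\rangle\ge1+\frac1{k\Lambda_k}. \tag{4.3}$$

Let $m_k$ be the infimum of $q(-w)$ over all points added so far, including $w_k$ and those of $H_k$. Then $m_k>1$, by the equalities $q(-w_j)=1+1/j$, by (4.3), and by (4.4) below for the earlier stages. Put
$$t_k:=\min\Big\{\eta_k,\ \frac{t_{k-1}}2,\ \frac{m_k-1}{2L}\Big\}.$$
Apply Lemma 4.1 to $\hat b_k\in\operatorname{rim}A$ and $t_k$. It gives $b_k\in S_{t_k}(\hat b_k)$, a point $z_k$, a number $\mu_k$ and the set $O_k$. Finally, put $v_k:=z_k-y_{b_k}$. Then

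$$q(-v_k)\ge\langle b_k,-v_k\rangle=1-\langle b_k,z_k\rangle>1. \tag{4.4}$$

This completes stage $k$. Define
$$W':=\bigcup_{k\ge1}(H_k\cup\{v_k\}),\qquad W:=W'\cup\{w_k\mid k\ge1\},\qquad\Omega:=\operatorname{cl}W,$$
and let $\tau:=\tau_F(\cdot;\Omega)$. Since $q(-w)>1$ on $W$ and $q(-w_k)\to1$, we have $\tau(0)=1$.

*Step 2: $\partial\tau(0)=A$.* Let $w^n\in W'$ and $q(-w^n)\to1$. The stages $k_n$ at which these points were added tend to infinity, because every $m_k$ exceeds $1$. By (4.3) and (4.4), there are $e^n\in S_{1/k_n}(B)$ with $\langle e^n,-w^n\rangle>1$. Lemma 2.4(ii) gives $\|J(-w^n)-e^n\|\to0$. Therefore

$$w^n\in W',\quad q(-w^n)\to1,\quad J(-w^n)\xrightarrow{w^*}b\quad\Longrightarrow\quad b\in B. \tag{4.5}$$

The remaining points of $W$ satisfy $J(-w_k)=a_k$, and the set of cluster points of $(a_k)$ is $A$. Since $B\subset A$, Lemma 3.1(ii) gives $\partial\tau(0)=A$.

*Step 3: $B\subset\partial_\ge\tau(0)$.* Fix $k$. Every point $w$ added before $v_k$ satisfies
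$$q(z_k-w)\ge q(-w)-q(-z_k)\ge m_k-Lt_k\ge1+Lt_k.$$
Consider a later stage $j>k$, and apply Lemma 4.1 with the data of stage $k$. By (4.2) and $B\subset A$, the functionals $a_j$, $e(j,x)$ and $b_j$ all lie in $O_k$. Hence $w_j$ is of type (I), and the points of $H_j$ are of type (II). The point $v_j$ is also of type (II), since $\|z_j\|\le t_k/2$ and $\langle b_j,z_j\rangle<0$. All these points thus satisfy $q(z_k-w)\ge1+\mu_k$.

On the other hand, $q(z_k-v_k)=1$. It follows that $\tau=q(\cdot-v_k)$ near $z_k$. In particular, $\tau(z_k)=1$ and $\nabla\tau(z_k)=Jy_{b_k}=b_k$. Since $z_k\to0$ and the set of cluster points of $(b_k)$ is $B$, the inclusion follows.

*Step 4: $\partial_\ge\tau(0)\subset B$.* Put $\tau':=\tau_F(\cdot;\operatorname{cl}W')$, so that $\tau'\ge\tau$. We claim that $\tau'(x)=\tau(x)$ whenever $\tau(x)\ge1$. Fix such an $x$ and an index $k$, and put
$$s:=q(x-w_k)\ge1,\qquad x':=w_k+(x-w_k)/s\in G_k.$$
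Since $x'-y_{e(k,x')}\in H_k$, we get
$$\tau'(x)\le q(x-x')+q(y_{e(k,x')})=(s-1)+1=q(x-w_k).$$
This holds for all $k$, which proves the claim.

Consequently $\tau'(0)=1$, and $\widehat\partial_\varepsilon\tau(x)\subset\widehat\partial_\varepsilon\tau'(x)$ whenever $\tau(x)\ge1$. Hence $\partial_\ge\tau(0)\subset\partial\tau'(0)$. By Lemma 3.1(ii) for $W'$ and by (4.5), the last set is contained in $B$. △

**Corollary 4.3 (sets that are right-sided subdifferentials).** *Let $F$ be uniformly smooth and uniformly convex. A nonempty weak\* compact set $B\subset\operatorname{cl}^*S$ equals $\partial_\ge\tau_F(\bar x;\Omega)$ for some target $\Omega$ and some $\bar x\notin\Omega$ if and only if $B\subset\operatorname{rim}B$. In that case the pair $(B,B)$ is attainable.*

**Proof.** If $B\subset A$, then $\operatorname{rim}A\subset\operatorname{rim}B$. Also $B\subset\operatorname{sph}B$ by (2.3). Now apply Theorem 4.2. △

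## 5 Attainable Pairs in Finite-Dimensional and Hilbert Spaces

We first evaluate the operations (1.3) in several situations.

**Proposition 5.1 (rims and spherical hulls).** *Let $X$ be reflexive, and let $A,B\subset\operatorname{cl}^*S$ be nonempty and weak\* compact.*

(i) *If $0\in\overline{\operatorname{co}}\,B$, then $\operatorname{sph}B=\operatorname{cl}^*S$.*

(ii) *If $0\notin\overline{\operatorname{co}}\,B$, then $\operatorname{sph}B\subset[1,\infty)\,\overline{\operatorname{co}}\,B$. If moreover $\dim X<\infty$, then $\operatorname{sph}B=S\cap\operatorname{pos}B$.*

(iii) *If $D:=\overline{\operatorname{co}}(A\cup\{0\})$ has empty norm interior, then $\operatorname{rim}A=\operatorname{cl}^*S$.*

(iv) *If $\dim X<\infty$, then $\operatorname{rim}A=S\setminus\operatorname{int}\operatorname{pos}A$.*

**Proof.** (i) Suppose that $P:=\operatorname{pos}S_\eta(B)$ is not norm dense. Then some unit vector $u\in X$ is nonnegative on $P$. Approximating $b\in B$ by elements of $S$ and using Lemma 2.3, we get $\langle b,u\rangle\ge\kappa$, with $\kappa>0$ independent of $b$. This contradicts $0\in\overline{\operatorname{co}}\,B$. So $P$ is dense in $X^*$, and $S\cap P$ is dense in $S$.

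(ii) There is $v\in X$ with $\langle\cdot,v\rangle\ge1$ on $S_\eta(B)$ for all small $\eta$. An element of $S\cap\operatorname{pos}S_\eta(B)$ then has the form $\Lambda c$ with $c\in\operatorname{co}S_\eta(B)$ and $1\le\Lambda\le L\|v\|$. The $|\cdot|_w$-distance from $c$ to $\operatorname{co}B$ is at most $\eta$. Letting $\eta\downarrow0$ gives the inclusion. In finite dimensions $\operatorname{co}B$ is closed and $B\subset S_\eta(B)$, which gives the equality.

(iii) If $\lambda D$ contained a nonempty relatively norm open subset $U$ of $S$, it would contain the open set $(0,1)U$. Hence $S\setminus\lambda D$ is norm dense in $S$.

(iv) If $b\in S\cap\operatorname{int}\operatorname{pos}A$, then a simplex with $b$ in its interior lies in some $\lambda D$, and so $b\notin\operatorname{rim}A$. Conversely, suppose that a neighborhood of $b$ in $S$ lies in $\lambda D$. Since $D\subset\operatorname{pos}A$, the cone over this neighborhood is a neighborhood of $b$ contained in $\operatorname{pos}A$. △

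**Theorem 5.2 (attainable pairs and normal cones to enlargements in finite dimensions).** *Let $2\le\dim X<\infty$, and let $F$ be smooth and strictly convex. The attainable pairs are the pairs of compact sets $B\subset A\subset S$ with $A\ne\emptyset$ that satisfy one of the following:*

(a) *$B=\emptyset$ and $0\in\operatorname{co}A$.*

(b) *$0\in\operatorname{co}B$ and $B\subset\operatorname{bd}\operatorname{pos}A$.*

(c) *$0\notin\operatorname{co}A$, $\operatorname{pos}B=\operatorname{pos}A$ and $B\subset\operatorname{bd}\operatorname{pos}A$.*

*Furthermore, a cone $N\subset X^*$ equals $N(\bar x;\Omega_r)$ for some target $\Omega$ and some $\bar x$ with $r=\tau_F(\bar x;\Omega)>0$ if and only if $N$ is closed and $N\cap\operatorname{int}\operatorname{co}N=\emptyset$.*

**Proof.** The list follows from Theorem 4.2 and parts (i), (ii) and (iv) of Proposition 5.1.

By (1.2), the cone $N=N(\bar x;\Omega_r)$ is generated by the compact set $B\subset S$, so it is closed. If $B=\emptyset$, then $N=\{0\}$. Otherwise $N\subset\operatorname{bd}\operatorname{pos}A$ and $\operatorname{co}N\subset\operatorname{pos}A$. In both cases $N$ misses $\operatorname{int}\operatorname{co}N$.

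Conversely, the cone $\{0\}$ arises from the pair $(S,\emptyset)$. Any other closed cone $N$ missing $\operatorname{int}\operatorname{co}N$ arises from $A=B=N\cap S$. △

In case (c), the set $B$ must meet every extreme ray of $\operatorname{pos}A$ and must avoid the interior of this cone. Every compact subset of $A$ with these two properties occurs.

In infinite dimensions the spherical hull also records how much norm is lost in weak limits. In a Hilbert space one additional coordinate accounts for this loss.

**Proposition 5.3 (spherical hulls in Hilbert spaces).** *Let $X=X^*$ be an infinite-dimensional separable Hilbert space, and let $F=\mathbb B$. Let $B\subset\mathbb B$ be nonempty and weakly compact with $0\notin\overline{\operatorname{co}}\,B$. Put $\nu(x):=\sqrt{1-\|x\|^2}$, and let $C\subset X\times\mathbb R$ be the closed convex cone generated by the points $(b,\pm\nu(b))$ with $b\in B$. Then*
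$$\operatorname{sph}B=\{a\in\mathbb B\mid(a,\nu(a))\in C\}.$$

**Proof.** Let $(a,\nu(a))\in C$ and $\eta\in(0,1)$. Choose a finite sum $\sum_i\lambda_i(b_i,s_i)$ within $\eta$ of $(a,\nu(a))$, where $\lambda_i\ge0$, $b_i\in B$ and $s_i=\pm\nu(b_i)$. Take a unit vector $e$ orthogonal to $a$ and to all $b_i$, with $|e|_w\le\eta$. Then $b_i+s_ie\in S_\eta(B)$, and $p:=\sum_i\lambda_i(b_i+s_ie)$ is within $\eta$ of the unit vector $a+\nu(a)e$. So $p/\|p\|$ lies in $S\cap\operatorname{pos}S_\eta(B)$, at $|\cdot|_w$-distance at most $3\eta$ from $a$. Hence $a\in\operatorname{sph}B$.

Now let $a\in\mathbb B$ and $(a,\nu(a))\notin C$. Separation gives $u\in X$ and $\beta\ge0$ with
$$\langle b,u\rangle\ge\beta\nu(b)\quad\text{for all }b\in B,\qquad\langle a,u\rangle<\beta\nu(a).$$
Adding to $u$ a small multiple of a vector that is positive on $B$, we make the first inequality strict.

Let $P_n$ be finite-rank orthogonal projections increasing to the identity. The functions $\nu\circ P_n$ are weakly continuous on $\mathbb B$ and decrease to $\nu$. By compactness there is $n$ such that $\langle b,u\rangle>\beta\nu(P_nb)$ on $B$, and hence on $S_\eta(B)$ for some $\eta>0$.

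On $S$ we have $\nu(P_nx)=\|x-P_nx\|$. Thus $\operatorname{pos}S_\eta(B)$ lies in the convex cone $\{x\mid\langle x,u\rangle\ge\beta\|x-P_nx\|\}$. It follows that $\operatorname{sph}B$ lies in the weakly closed set $\{x\in\mathbb B\mid\langle x,u\rangle\ge\beta\nu(P_nx)\}$. This set does not contain $a$, because $\nu(P_na)\ge\nu(a)$. △

For the distance function in such a space, Theorem 4.2 and Propositions 5.1 and 5.3 have the following consequences.

- If $B=\{b\}$ with $0<\|b\|\le1$, the possible sets $A$ are exactly the closed subsets of the segment $[b,b/\|b\|]$ that contain $b$.
- If $B=\{0\}$, then $A$ can be any norm compact subset of $\mathbb B$ containing the origin.
- If $B$ consists of two orthonormal vectors, the possible sets $A$ are exactly the closed subsets of the quarter circle joining them that contain both endpoints. In particular, their midpoint cannot be a limiting subgradient.

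## 6 The Role of Smoothness and Rotundity of Velocity Sets

We conclude by showing that neither assumption on $F$ can be omitted from Theorem 4.2. In finite dimensions the rim condition in fact characterizes smoothness.

**Proposition 6.1 (the rim condition characterizes smoothness).** *Let $2\le\dim X<\infty$. Every attainable pair satisfies $B\subset\operatorname{rim}A$ if and only if $F$ is smooth.*

**Proof.** One implication is contained in Theorem 3.3. Suppose that $F$ is not smooth. Then there are $y$ with $q(y)=1$ and subgradients $b\pm d$ of $q$ at $y$ with $d\ne0$. We have $\langle b,y\rangle=1$ and $\langle d,y\rangle=0$. So there is $u$ with $\langle b,u\rangle=0$ and $\langle d,u\rangle=1$. For $k\ge2$ put $t_k:=2^{-k}$ and $z_k:=t_ku+t_k^2y$, and let
$$C:=\{c\in X^*\mid\langle c,u\rangle=0,\ \|c-b\|\le1/(2L)\}.$$
Let $\Omega$ be the closure of the union of the points $z_k-y$ and the half-spaces $\{w\mid\langle c,w\rangle\le-q^*(c)\}$ with $c\in C$.

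The time from $x$ to the point $z_k-y$ is
$$q(y+x-z_k)\ge1+\langle b,x-z_k\rangle+|\langle d,x-z_k\rangle|.$$
This exceeds $1$ at $x=0$. At $x=z_j$ with $j\ne k$ it is at least $1+|t_j-t_k|/2\ge1+t_j/4$. By (2.1), the time to each half-space is $1$ from the origin and at least $1+t_j^2/3$ from $z_j$. Thus $\tau(0)=1$, and $\tau=q(y+\cdot-z_j)$ near each $z_j$. Consequently $b$ and $b\pm d$ belong to $B:=\partial_\ge\tau(0)$.

For $c\in C$ we have $\tau(x)\le1+\langle c,x\rangle/q^*(c)$ near the origin. By (2.2) and separation, $c/q^*(c)\in\operatorname{co}A$, where $A:=\partial\tau(0)$. Hence $\operatorname{pos}A$ contains $C+b+[-1,1]d$, which is a neighborhood of $2b$. Proposition 5.1(iv) gives $b\notin\operatorname{rim}A$. △

**Example 6.2 (failure of sufficiency without rotundity).** In $\mathbb R^3$ let $F:=\{x\mid|x_2|<\sqrt5,\ g(x)\le1\}$, where
$$g(x):=\frac{\big((|x_1|-1)^+\big)^2}{5-x_2^2}+\big((|x_2|-1)^+\big)^2+x_3^2.$$
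The function $g$ is convex and $C^1$ on the slab $|x_2|<\sqrt5$. So $F$ is a smooth symmetric convex body, and it contains the cube $Q:=[-1,1]^3$. The pair
$$A=B=\{a\in S\mid a_2=0\}$$
satisfies (1.5) by Proposition 5.1. We show that it is not attainable.

Suppose that $\tau(0)=1$ and $\partial\tau(0)=A$. Let $y=(y_1,0,y_3)\in\operatorname{bd}F$ with $|y_1|>1$. Then $Jy\in A$. The Hessian of $g$ at $y$ is positive definite, so $y$ is the only boundary point of $F$ with this normal. Lemma 3.1(ii) and compactness give $-y\in\Omega$.

Letting $|y_1|\downarrow1$, we find that $\Omega$ contains all four points $(\pm1,0,\pm1)$. The translates of $Q$ by these points cover $Q$. Hence $\tau\le1$ on $Q$, and Lemma 3.2 gives $\partial_\ge\tau(0)=\emptyset\ne B$.

We do not know a description of the attainable pairs for general velocity sets, or in nonseparable spaces.
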